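# Population Size against Conditioning: Sharp Convergence Rates for the 1+λ-ES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many offspring it takes to make up for bad conditioning. In fixed dimension $d\ge2$, consider all fitness functions whose level-set condition number, in the sense of Teytaud, is at most $C$. We prove that the worst-case convergence rate of the $1+\lambda$-ES on this class is of order exactly $\min(1,\lambda^{d/(d-1)}/C^d)$. The speed-up in $\lambda$ is therefore superlinear up to $\lambda\approx C^{d-1}$, which is the best population size even on a sequential machine.

Far beyond this size, the rate tends to a constant that does not depend on the fitness. In particular, a logarithmically growing population converges at exactly the same rate on every function with finite condition number. We compute this rate in closed form in the limit of large dimension.

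## 1 Introduction

Teytaud [12] defined a condition number that depends only on level sets. He showed that when it is finite, the $1+\lambda_t$-ES halts near the optimum with high probability. His rule for $\lambda_t$ does not involve the condition number, and no rate is given. We study how these two quantities trade off in Algorithm 1, and prove: (i) a rate valid for every $C$ and $\lambda$ (Section 3); (ii) that this rate is tight, which determines the best $\lambda$ (Section 4); (iii) that large populations have a universal rate (Section 5).

Linear convergence of the $1+1$-ES is known on the sphere and on quadratic functions [7], on positively homogeneous functions [2], on smooth strongly convex functions [9], and under abstract assumptions that allow some non-convex functions [1]. Convergence without a rate is known much more generally [5]. Concerning $\lambda$, the sphere is treated in [7], rates can grow at most logarithmically with $\lambda$ [3], and the usual step-size rules keep them bounded [11]. To our knowledge, there are no earlier matching bounds in both population size and conditioning, and no exact rate common to a whole class of differently conditioned functions.

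We borrow several ideas. Measuring progress by the volume of sublevel sets comes from [13,5], and potentials that penalize the step-size are used in [1]. Our hard function is a long path [6] laid along a lattice version of Osgood's curve [10]. A comparison with a limit Markov chain, for a different limit, appears in [4].

**Algorithm 1.** The $1+\lambda_t$-ES. The $N_{t,i}$ are independent standard Gaussian vectors, and $(\lambda_t)$ is deterministic.

```
choose x_1 ≠ 0 and σ_1 > 0
for t = 1, 2, ... do
   x' = the best of x_t + σ_t N_{t,i}, 1 ≤ i ≤ λ_t
   if f(x') < f(x_t) then  x_{t+1} = x',   σ_{t+1} = α σ_t   (acceptance)
   else                    x_{t+1} = x_t,  σ_{t+1} = β σ_t   (rejection)
end for
```

We put no cap on the step-size. The halting time for a threshold $\sigma_0$ is $T(\sigma_0)=\min\{t:\sigma_t<\sigma_0\}$.

## 2 The Model and the Behavior of the Step-Size

Assume that $d\ge2$ and $0<\beta<1<\alpha\beta$. This means that the target acceptance rate is below $1/2$. The one-fifth rule is the case $\alpha=\beta^{-4}$. The letters $c,K$ denote positive constants that depend only on $d,\alpha,\beta$ and may change from line to line.

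Write $|\cdot|$ for volume, $B(x,R)$ for the open ball, $\phi_\sigma$ for the density of $\sigma N_{t,i}$, and $L(x)=\{y:f(y)<f(x)\}$. For $C\ge1$, let $\mathcal F_C$ be the set of Borel functions $f:\mathbb R^d\to[0,\infty)$ with $f(0)=0$ such that, for all $x\ne0$,

$$\|x\|\le Cf(x),\tag{1}$$

$$L(x)\text{ contains an open ball of radius }f(x)\text{ with }x\text{ on its boundary.}\tag{2}$$

These are the hypotheses of [12, Section 2]. Members of $\mathcal F_C$ have condition number at most $C$. Conversely, a Borel fitness with condition number below $C$ belongs to $\mathcal F_C$ after a translation and an increasing transformation, neither of which affects the algorithm.

By (2), a level set has no density point, so it has measure zero. Hence $v\mapsto|Q\cap\{f<v\}|$ is continuous for every Borel set $Q$.

Let $E_t$ and $P_t$ denote conditioning on the generations before $t$. We often use the martingale law of large numbers (LLN): if $\xi_t$ is determined by the first $t$ generations and $\sup_tE\xi_t^2<\infty$, then $\sum_{s\le t}(\xi_s-E_s\xi_s)=o(t)$ almost surely.

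The first lemma says that a sublevel set contains a whole corridor of balls.

**Lemma 1.** *Let $f\in\mathcal F_C$, $x\neq0$ and $D(x)=\sup\{\|y\|:f(y)\le f(x)\}$. Then*

$$|L(x)\cap B(x,s)|\ge c\,s\min(s,\|x\|/C)^{d-1}\quad\text{for }0<s\le\|x\|,\tag{3}$$

$$|L(x)\cap B(x,3s)|\ge c\,s^d/C^{d-1}\quad\text{for }0<s\le D(x).\tag{4}$$

**Proof:** Let $U$ be a nonempty open set with $0\notin\overline U$, and let $m=\inf_Uf>0$. By (2), this infimum is not attained in $U$. A minimizing sequence is bounded, by (1). Along a subsequence, it converges to some $y\in\overline U$, and the centers of its balls (2) converge to some $z$ with $\|z-y\|=m$. Each point of $B(z,m)$ lies in all but finitely many of these balls. Therefore $f\le m$ on $B(z,m)$, so this ball misses $U$, while its closure meets $\overline U$.

For (3), put $b=\min(s/4,\|x\|/(2C))$ and take $U=B(x,R)$ with $0<R\le s/2$. Then $b\le m<f(x)$, and $B(z,m)$ is externally tangent to $U$. So $L(x)$ contains a ball of radius $b$ inside the shell $\{R<\|\cdot-x\|<R+2b\}$. By (2), this also holds for $R=0$. Taking $R=0,2b,4b,\dots$ gives at least $s/(4b)$ disjoint balls of radius $b$ in $L(x)\cap B(x,s)$.

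For $s\le\|x\|$, (4) follows from (3). For $\|x\|<s<D(x)$, take $U=\{\|\cdot\|>s\}$. Then $m<f(x)$, so $L(x)$ contains a point $y$ with $s/2\le\|y\|\le s$. Apply (3) at $y$ with radius $\|y\|$. The case $s=D(x)$ follows by taking a limit. □

Since $\alpha\beta>1$, we can fix $p_1\in(0,1/2)$ and $\theta_0\in(0,1/2]$ such that

$$\mu:=p_1\log\alpha+(1-p_1)\log\beta>0,\qquad p_1\alpha^{-\theta}+(1-p_1)\beta^{-\theta}<1\ \text{ for }0<\theta\le\theta_0.\tag{5}$$

**Lemma 2.** *There is $K_0\ge1$, depending only on $d,\alpha,\beta$, such that for $f\in\mathcal F_C$ the acceptance probability is at least $p_1$ whenever*

$$f(x_t)\ge K_0\sigma_t\qquad\text{or}\qquad\|x_t\|\ge K_0\max\big(1,C\lambda_t^{-1/(d-1)}\big)\sigma_t.$$

**Proof:** Choose $K_1\ge1$ so that a ball of radius $K_1$ with $0$ on its boundary has standard Gaussian measure at least $p_1$. By (2), the condition $f(x_t)\ge K_1\sigma_t$ is then sufficient.

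Let $q$ be the probability that a given offspring falls in $L(x_t)$. The acceptance probability is at least $1-e^{-\lambda_tq}$. Under the second condition, (3) with $s=\sigma_t$ gives $\lambda_tq\ge c\min(\lambda_t,K_0^{d-1})$, with $c$ independent of $K_0$. Choose $\lambda_0\ge1$ with $1-e^{-c\lambda_0}\ge p_1$, and set $K_0=K_1\lambda_0^{1/(d-1)}$. If $\lambda_t\ge\lambda_0$, we are done. Otherwise $f(x_t)\ge\|x_t\|/C\ge K_1\sigma_t$. □

**Lemma 3.** *If $f\in\mathcal F_C$ and $\log\lambda_t=o(t)$, then almost surely $\log\|x_t\|$, $\log f(x_t)$ and $\log\sigma_t$ differ by $o(t)$.*

**Proof:** Suppose that $W_t\ge0$, that $W_1$ is constant, and that $E_tW_{t+1}\le\gamma W_t+K\lambda_t$ with $\gamma<1$. Then $EW_t\le e^{o(t)}$. Markov's inequality and the Borel–Cantelli lemma give $W_t\le e^{o(t)}$ almost surely.

This applies to $W_t=(f(x_t)/\sigma_t)^{\theta_0}$, by Lemma 2, (5) and the monotonicity of $f(x_t)$. It also applies to $W_t=\sigma_t/\|x_t\|$. Indeed, a rejection multiplies this quantity by $\beta$, and acceptances contribute at most $\alpha\lambda_t\sup_yE\|y+N_{t,1}\|^{-1}\le K\lambda_t$, as $d\ge2$. Thus

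$$\sigma_te^{-o(t)}\le\|x_t\|\le Cf(x_t)\le\sigma_te^{o(t)}.\qquad\square$$

## 3 Choosing λ: A Guaranteed Rate

In this section and the next, $\lambda_t=\lambda$ is constant, and

$$\rho=\min\left(1,\ \lambda^{d/(d-1)}/C^d\right).$$

**Theorem 4: guaranteed rate.** *For all $C\ge1$, $\lambda\ge1$, $f\in\mathcal F_C$ and every initialization, almost surely*

$$\limsup_{t\to\infty}\tfrac1t\log\|x_t\|\le-c\rho.$$

The proof divides space into cubes of the size of the step, and shows that the algorithm cannot make use of one cube many times. The constants in the next lemma do not depend on $\lambda$.

**Main lemma for the convergence rate.** *Let $f\in\mathcal F_C$, $M\ge1$ and $0<\varepsilon<1$. Call generation $s$ wide if $\|x_s\|\le M\sigma_s$. Among the first $t$ generations, let $G_t$ be the number of wide ones, and let $J_t$ be the number of distinct values of $\lfloor\log_2\sigma_s\rfloor$. Then almost surely*

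$$G_t\le K\varepsilon t+K\varepsilon^{-1}M^dJ_t+o(t).\tag{6}$$

**Proof:** Consider the dyadic cubes $Q=\ell(k+[0,1)^d)$, with $\ell\in2^{\mathbb Z}$ and $k\in\mathbb Z^d$. Call $Q$ *central* if $\|k\|_\infty\le3M$, and in that case set

$$\varepsilon_Q=\varepsilon\,\frac{1+\|k\|_\infty}{4M}\le\varepsilon.$$

For each side $\ell$ there are at most $KM^d$ central cubes. Since $d\ge2$, the sum of $1/\varepsilon_Q$ over them is at most $KM^d/\varepsilon$.

Say that a central cube is *spent* at time $s$ if $|Q\cap L(x_s)|\le\varepsilon_Q|Q|/\lambda$. A spent cube remains spent. Let $Q_s$ be the dyadic cube containing $x_s$ with side in $(\sigma_s/2,\sigma_s]$. It is central when $s$ is wide. We count three types of wide generations.

*Type 1: $Q_s$ is not spent at time $s$.* Choose $v<f(x_s)$ with $|Q_s\cap\{f<v\}|=\varepsilon_{Q_s}|Q_s|/\lambda$. The offspring density on $Q_s$ is at least $c/|Q_s|$. So with probability at least $c\,\varepsilon_{Q_s}$ some offspring falls in this set, and then $Q_s$ is spent at time $s+1$.

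Let $\xi_s=1/\varepsilon_{Q_s}$ if $s$ is of type 1 and $Q_s$ is spent at time $s+1$, and let $\xi_s=0$ otherwise. These variables are bounded, and $E_s\xi_s\ge c$ at generations of type 1. Each cube contributes at most once, so $\sum_{s\le t}\xi_s\le KM^dJ_t/\varepsilon$. By the LLN, there are at most $KM^dJ_t/\varepsilon+o(t)$ generations of type 1.

For any other wide generation $s$, let $s'<s$ be the latest preceding acceptance. Only finitely many wide generations have none, because $x_1\ne0$. We have $x_s=x_{s'+1}$ and $\sigma_s\le\alpha\sigma_{s'}$, and $Q_s$ is spent at time $s'+1$. The step-size decreases geometrically between acceptances, so each pair $(s',Q)$ accounts for at most $K$ generations.

*Type 2: $Q_s$ is spent at time $s$ but not at time $s'$.* Then $Q_s$ determines $s'$. There are thus at most $KM^dJ_t$ such generations.

*Type 3: $Q_s$ is already spent at time $s'$.* Let $\zeta_s$ count the pairs $(i,Q)$ such that $Q$ is central, is spent at time $s$ and has side at most $\alpha\sigma_s$, and offspring $i$ of generation $s$ lies in $Q\cap L(x_s)$. There are at most $K\sum_{s\le t}\zeta_s$ generations of type 3.

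If $y,y'$ lie in one such cube, then $\phi_{\sigma_s}(y'-x_s)\le K\phi_{2\sigma_s}(y-x_s)$. Summing over these cubes,

$$E_s\zeta_s\le\sum_Q\varepsilon_Q|Q|\sup_{y'\in Q}\phi_{\sigma_s}(y'-x_s)\le K\int\phi_{2\sigma_s}(y-x_s)\sum_{Q\ni y}\varepsilon_Q\,dy.$$

A central cube containing $y$ has side $\ell\ge\|y\|_\infty/(4M)$. If $\ell\le\|y\|_\infty$, then $\varepsilon_Q\le3\varepsilon\|y\|_\infty/(4M\ell)$, and these terms sum to at most $6\varepsilon$. There are at most $1+\log_2^+(\alpha\sigma_s/\|y\|_\infty)$ other terms, each at most $\varepsilon$. The Gaussian integral of this logarithm is bounded uniformly in $x_s$ and $\sigma_s$. Hence $E_s\zeta_s\le K\varepsilon$.

An offspring $y$ contributes at most $1+\log_2^+(4M\alpha\sigma_s/\|y\|_\infty)$ to $\zeta_s$, so $\sup_sE\zeta_s^2<\infty$. By the LLN, there are at most $K\varepsilon t+o(t)$ generations of type 3. □

**Proof of Theorem 4:** Take $M=K_0\max(1,C\lambda^{-1/(d-1)})$, so that $M^d=K_0^d/\rho$. By Lemma 2, the drift of $\log\sigma_s$ is at least $\mu$ at generations that are not wide. It is at least $\log\beta$ at the others. Lemma 3 and the LLN give

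$$o(t)\ge\log\sigma_{t+1}\ge\mu(t-G_t)+G_t\log\beta-o(t).$$

Hence $G_t\ge ct-o(t)$. Choosing $\varepsilon$ to be a small constant in (6) gives $J_t\ge c\rho t-o(t)$. On the other hand, Lemma 3 and the monotonicity of $f(x_s)$ give $J_t\le-\log_2f(x_t)+o(t)$. Combine these bounds and apply Lemma 3 again. □

## 4 Choosing λ: The Rate Is Tight

**Theorem 5: matching bound.** *For all $C\ge1$ and $\lambda\ge1$, there is $f\in\mathcal F_C$ such that, for every initialization, almost surely*

$$\liminf_{t\to\infty}\tfrac1t\log\|x_t\|\ge-K\rho.$$

We first record the consequence for the choice of $\lambda$. It follows directly from Theorems 4 and 5 and Lemma 3.

**Corollary 6 (best population size).** *Define the cost of a run as $\limsup_{\sigma_0\to0}\lambda T(\sigma_0)/\log(1/\sigma_0)$, the number of evaluations per unit of log-precision. The best almost sure bound on the cost over $\mathcal F_C$ is of order*

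$$\max\left(\lambda,\ C^d\lambda^{-1/(d-1)}\right).$$

*This equals $C^d$ for $\lambda=1$. Its minimum is of order $C^{d-1}$, reached for $\lambda$ of order $C^{d-1}$.*

**Proof of Theorem 5:**

*Step 1: a long path without cheap shortcuts.* Let $a_j=3^{j+1}-2^{j+1}$, so that $a_{j+1}=3a_j+2\cdot2^j$. We build self-avoiding paths $P_j$ along the edges of $\mathbb Z^d$, inside $[0,a_j]^d$, from $0$ to $a_j\mathbf1$, where $\mathbf 1=(1,\dots,1)$. The path $P_0$ is any monotone one.

The cube $[0,a_{j+1}]^d$ contains the subcubes $(a_j+2^j)i+[0,a_j]^d$, for $i\in\{0,1,2\}^d$. Visit them in back-and-forth order from $(0,\dots,0)$ to $(2,\dots,2)$, with $i_1$ varying fastest. When this order changes $i_k$, the indices $i_l$ with $l<k$ are even, and $i_k$ increases exactly when $\sum_{l>k}i_l$ is even.

In subcube $i$, place a copy of $P_j$ that is reflected in coordinate $k$ exactly when $\sum_{l\ne k}i_l$ is odd. The end of each copy then faces the start of the next across a gap of width $2^j$. Joining them by segments gives $P_{j+1}$.

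The length $n_j$ of $P_j$ satisfies $3^{dj}\le n_j\le(a_j+1)^d\le3^{d(j+1)}$, so $n_j$ is of order $a_j^d$. Let $h(\ell)=9^d(\ell+\ell^{2d})$, which is superadditive. We claim that

$$\text{the length of }P_j\text{ between two of its points }y,y'\text{ is at most }h(\|y-y'\|_1).\tag{7}$$

This is clear for $P_0$. For $P_{j+1}$, regard the subcubes and the joining segments as pieces.

- If $y,y'$ lie in the same piece, the claim is trivial or follows by induction.
- If they lie in consecutive pieces, the $\ell_1$ distance is additive through the common corner, and we use superadditivity.
- Otherwise, their pieces are disjoint faces of a product grid with spacings $a_j$ and $2^j$. So $\|y-y'\|_1\ge2^j$, and $n_{j+1}\le h(2^j)$.

*Step 2: the fitness.* Let $w=(\delta/\lambda)^{1/(d-1)}$, where $\delta\in(0,1]$ is a constant that will be fixed in Step 4. If $Cw<5\sqrt d\,a_2$, then $\rho$ is bounded below by a constant. In that case $f(x)=\|x\|$ works, by Lemma 3 and $\sigma_t\ge\beta^{t-1}\sigma_1$.

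Otherwise, take the largest $j$ with $5\sqrt d\,a_j\le Cw$, and put $a=a_j\ge19$ and $n=n_j$. Then $n\ge c(Cw)^d$.

For each integer $k\ge0$ and $u\in[k,k+1]$, let $z(u)$ run at constant speed along $2^{-k}(a\mathbf1+P_j)$, from $2^{1-k}a\mathbf1$ to $2^{-k}a\mathbf1$. Put $z(u)=z(0)$ for $u<0$. The curve $z$ is continuous, and $\|z(u)\|\le4\sqrt d\,a2^{-u}$. Define $f(0)=0$ and, for $x\neq0$,

$$u(x)=\max\{u\in\mathbb R:\|x-z(u)\|\le w2^{-u}\},\qquad f(x)=w2^{-u(x)}.$$

This function is lower semicontinuous. By continuity of $z$, the ball $B(z(u(x)),f(x))$ satisfies (2). Also $\|x\|\le(5\sqrt d\,a/w)f(x)\le Cf(x)$. Hence $f\in\mathcal F_C$.

*Step 3: one generation.* Write $u_t=u(x_t)$, $\Delta_t=u_{t+1}-u_t$ and $\eta_t=2^{u_t}\sigma_t$, and let $m(\eta)=\min(n,\eta^{2d})$. We show that when $u_t\ge0$, with $K$ independent of $\delta$,

$$\eta_t\ge1\ \Rightarrow\ P_t(\text{acceptance})\le K\delta\ \text{ and }\ nE_t\Delta_t\le K\delta\,m(\eta_t),\tag{8}$$

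$$\eta_t<1\ \Rightarrow\ nE_t\Delta_t\le K.\tag{9}$$

By self-similarity, we may assume that $0\le u_t<1$. Write $x=x_t$ and $\sigma=\sigma_t$, so that $\sigma\le\eta_t<2\sigma$ and $\|x\|\ge a$.

Let $\Gamma_k$ be the set of points within distance $w2^{-k}$ of $z([k,k+1])$, and let $\Gamma=\bigcup_{k\ge0}\Gamma_k$. Every nonzero $y\in L(x)$ lies in $\Gamma_{\lfloor u(y)\rfloor}$. The set $\Gamma_k$ is contained in $B(0,Ka2^{-k})$. It fills a fraction at most $Kw^{d-1}=K\delta/\lambda$ of each cell of $2^{-k}\mathbb Z^d$. Therefore

$$\lambda|\Gamma_k|\le K\delta(a2^{-k})^d,\qquad\lambda|\Gamma\cap B(x,R)|\le K\delta R^d\ \text{ for }R\ge1/2.\tag{10}$$

For the second bound, $B(x,R)$ meets at most $K$ of the sets $\Gamma_k$ when $R\le a/2$, and for larger $R$ we sum the first bound. Summing over shells of width $\sigma$ now gives

$$\lambda\int_\Gamma(1+\|y-x\|/\sigma)^{2d}\phi_\sigma(y-x)\,dy\le K\delta\quad\text{for }\sigma\ge1/2.\tag{11}$$

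This proves the bound on the acceptance probability in (8).

Consider first the offspring $y\in L(x)$ with $u(y)\le2$. Apply (7) to the first two scaled copies of $P_j$, using additivity through their common corner. This gives

$$n(u(y)-u_t)\le K\min\big(n,(1+\|y-x\|)^{2d}\big).$$

If $\eta_t\ge1$, then by (11) these offspring contribute at most $K\delta\,m(\eta_t)$ to $nE_t\Delta_t$. If $\eta_t<1$, they contribute at most $K$. Indeed, a selected offspring within distance $\sqrt d$ of $x$ gains at most $K$. Beyond that distance $\phi_\sigma\le\phi_1$, so (11) applies with $\sigma=1$.

An offspring with $u(y)>2$ satisfies $\|y-x\|\ge\sqrt d\,a/2-2\ge a/2$. There, $\phi_\sigma(y-x)\le Ka^{-d}\min(1,(\sigma/a)^d)$. By (10), these offspring contribute at most

$$Kna^{-d}\min\big(1,(\sigma/a)^d\big)\sum_k(k+1)\lambda|\Gamma_k|\le K\delta\min(n,\sigma^d).$$

This proves (8) and (9). The same sum with $(k+1)^2$ shows that $E_t\Delta_t^2\le K$.

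*Step 4: a potential.* Let $\psi(\eta)=\int_0^\eta m(s)\,ds/s$ and $\Phi_t=nu_t+\psi(\eta_t)$. A rejection decreases $\Phi_t$ by at least $c\,m(\eta_t)$. At an acceptance, $\eta_{t+1}=\alpha2^{\Delta_t}\eta_t$, so $\Phi_t$ increases by at most $2n\Delta_t+Km(\eta_t)$.

When $u_t\ge0$ and $\eta_t\ge1$, (8) bounds the drift of $\Phi_t$ by $(K\delta-c)m(\eta_t)$. Fix $\delta$ so that this is negative. Together with (9), we get $E_t(\Phi_{t+1}-\Phi_t)\le K$ whenever $u_t\ge0$. These increments have bounded second moments.

By Theorem 4, $u_t\ge0$ for all large $t$. The LLN gives $nu_t\le\Phi_t\le Kt+o(t)$. Since $1/n\le K\rho$, Lemma 3 completes the proof. □

## 5 Large Populations: The Rate Does Not Depend on the Fitness

Define a Markov kernel $\Pi$ on $(0,\infty)$ as follows. From $y$, draw an exponential variable $Z$ of mean 1. If $Z<y$, *accept* and move to $Z/\alpha^d$. Otherwise move to $y/\beta^d$.

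**Theorem 7: universal rate.** *The kernel $\Pi$ has a unique invariant probability $\nu^*$. Put*

$$p=\int(1-e^{-y})\,\nu^*(dy),\qquad r=-p\log\alpha-(1-p)\log\beta.$$

*Then $r>0$, and for each $\varepsilon>0$ there is $\Lambda=\Lambda(\varepsilon,d,\alpha,\beta)$ with the following property. If $f\in\mathcal F_C$, if $\lambda_{t+1}/\lambda_t\to1$, and if $\lambda_t\ge\Lambda C^{d-1}$ for all large $t$, then almost surely*

$$\limsup_{t\to\infty}\left|\tfrac1t\log\|x_t\|+r\right|\le\varepsilon.$$

Letting $\varepsilon\to0$ and using Lemma 3 gives an exact rate.

**Corollary 8 (growing populations).** *Assume that $\lambda_t\to\infty$ and $\lambda_{t+1}/\lambda_t\to1$. For every Borel fitness with finite condition number and every initialization, almost surely*

$$\lim_{t\to\infty}\tfrac1t\log\|x_t\|=-r,\qquad\lim_{\sigma_0\to0}\frac{T(\sigma_0)}{\log(1/\sigma_0)}=\frac1r.$$

**Remark A.** The corollary covers the schedules $\lambda_t=\lceil b_1+b_2\log t\rceil$ proposed in [12, Equation 15], for any $b_1,b_2>0$.

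**Remark B.** By Theorem 5, the order $C^{d-1}$ in Theorem 7 cannot be lowered.

**Proof of Theorem 7:** Let $V(x)=|L(x)|$ and

$$Y_t=\lambda_tV(x_t)/(2\pi\sigma_t^2)^{d/2}.$$

Let $Z_t$ be the same expression with $x_t$ replaced by the best offspring. Level sets are null, so for $v\le V(x_t)$ the set $\{V<v\}$ is a subset of $L(x_t)$ of volume $v$. Hence, almost surely, acceptance occurs exactly when $Z_t<Y_t$, and

$$Y_{t+1}=\frac{\lambda_{t+1}}{\lambda_t}\times\begin{cases}Z_t/\alpha^d&\text{if }Z_t<Y_t,\\ Y_t/\beta^d&\text{otherwise.}\end{cases}\tag{12}$$

Write $D_t=D(x_t)$. Bounding the Gaussian density on $L(x_t)$ from both sides gives, for $0\le s\le Y_t$,

$$P_t(Z_t\ge s)=(1-\vartheta s/\lambda_t)^{\lambda_t}\quad\text{for some }\vartheta=\vartheta_t(s)\in[e^{-2D_t^2/\sigma_t^2},1].\tag{13}$$

*Step 1: tightness.* Take $t$ large, and let $q$ be the probability that a given offspring falls in $L(x_t)$. If $\sigma_t\ge D_t$, then $\lambda_tq\ge e^{-2}Y_t$. If $\sigma_t\le D_t$, then (4) gives $\lambda_tq\ge c\Lambda$. So the acceptance probability is at least $p_1$ once $Y_t$ and $\Lambda$ exceed a constant, and we take $\Lambda$ at least this large.

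Let $\theta=\theta_0/(2d)$. By (5) and (12), there is a constant $\gamma<1$ such that, for large $t$,

$$E_tY_{t+1}^{\,b}\le\gamma Y_t^{\,b}+K\tag{14}$$

for $b=\theta$ and $b=2\theta$. This also holds for $b=-\theta$ and $b=-2\theta$. Indeed, a rejection then multiplies $Y_t^b$ by $\beta^{d|b|}+o(1)$, and acceptances contribute at most $K$ because $P_t(Z_t<s)\le s$ for $s\le Y_t$. At each fixed $t$, the same estimate shows that these negative moments are finite, and $Y_t$ is bounded.

Put $W(y)=y^\theta+y^{-\theta}$. By (14), $\sup_tEW(Y_t)^2<\infty$. Summing (14) for $b=\pm\theta$ and using the LLN gives, almost surely,

$$\limsup_t\frac1t\sum_{s\le t}W(Y_s)\le K.\tag{15}$$

*Step 2: approximate invariance.* For large $t$, (4) with $s=D_t$ gives $(D_t/\sigma_t)^d\le KY_t/\Lambda$. We also have $|e^{-\vartheta s}-e^{-s}|\le K(1-\vartheta)$, and $|(1-s/\lambda)^\lambda-e^{-s}|\le1/\lambda$ for $0\le s\le\lambda$. So (13) yields

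$$\sup_{s\le Y_t}|P_t(Z_t\ge s)-e^{-s}|\le\min\big(1,K(Y_t/\Lambda)^{2/d}+1/\Lambda\big)\le K\Lambda^{-\theta}W(Y_t).\tag{16}$$

Fix a countable family of compactly supported $C^1$ functions $g$ on $(0,\infty)$ that determines measures. By (12), (16) and integration by parts,

$$|E_tg(Y_{t+1})-\Pi g(Y_t)|\le K_g\Lambda^{-\theta}W(Y_t)+o(1),$$

where $K_g$ depends only on $g,d,\alpha,\beta$.

By (15) and the LLN, the empirical measures $\nu_t=\frac1t\sum_{s\le t}\delta_{Y_s}$ are almost surely tight on $(0,\infty)$, and their limit points belong to the set of probability measures

$$\mathcal M_\Lambda=\{\nu:\ \nu(W)\le K,\ \ |\nu(\Pi g-g)|\le K_g\Lambda^{-\theta}\text{ for all }g\text{ in the family}\}.$$

This set does not depend on $f$, $C$ or $(\lambda_t)$. Since $\Pi g$ is bounded and continuous, the sets $\mathcal M_\Lambda$ are compact. They are nonempty and decrease with $\Lambda$. Their intersection is therefore nonempty, and it consists of invariant measures.

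*Step 3: conclusion.* Suppose that there are two different invariant probabilities. The positive and negative parts of their difference are then nonzero, invariant and mutually singular. But every nonzero finite invariant measure $\nu$ dominates the measure with density $\alpha^de^{-\alpha^ds}\nu((\alpha^ds,\infty))$, which is positive near $0$. This is a contradiction.

Hence $\nu^*$ is unique, and $\mathcal M_\Lambda$ lies in any given neighborhood of $\nu^*$ once $\Lambda$ is large. By (15), (16) and the LLN, the frequency of acceptances up to time $t$ is within $K\Lambda^{-\theta}+o(1)$ of $\int(1-e^{-y})\,d\nu_t$. For large $\Lambda$, all its limit points are therefore as close to $p$ as we wish. This frequency determines $\log\sigma_t$, and Lemma 3 gives the stated bound.

Finally, comparing with Theorem 4 for $f(x)=\|x\|$ and a large constant $\lambda$ shows that $r>0$. □

**Proposition 9 (value of $r$ in large dimension).** *Fix $\alpha$ and $\beta$, and write $\alpha=\beta^{-\kappa}$. Then*

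$$\lim_{d\to\infty}\frac r{\log(1/\beta)}=\begin{cases}\dfrac1{(\kappa+1)e-\kappa}&\text{if }\kappa\text{ is an integer},\\[3mm]\dfrac{\lceil\kappa\rceil-\kappa}{\lceil\kappa\rceil+1}&\text{otherwise.}\end{cases}$$

*For the one-fifth rule, $r\to\log(1/\beta)/(5e-4)$.*

**Proof:** We have $r/\log(1/\beta)=1-(\kappa+1)p$, so it suffices to find the limit of $p$.

Take the stationary chain, which is ergodic because $\nu^*$ is unique, and condition on an acceptance at time $0$. Let $X$ be the accepted value of $Z$. Its density is at most $e^{-s}/p$. Let $\tau$ be the time of the next acceptance, and let $X'$ be the value of $Z$ at that time. By stationarity, $X'$ has the law of $X$. By Kac's return-time formula [8], $E\tau=1/p$.

For $0\le i<\tau$, the state at time $i+1$ is $X\beta^{d(\kappa-i)}$. Once $\beta^d\le1/e$, this gives

$$E[\tau\mid X]\le\kappa+3+\log^+(1/X).\tag{17}$$

The density bound gives $E\log^+(1/X)\le1+\log(1/p)$. Hence $1/p\le\kappa+4+\log(1/p)$, and $1/p$ is bounded as $d\to\infty$. The densities of $X$ are thus dominated by a fixed multiple of $e^{-s}$. Together with (17), this justifies the limits below by dominated convergence.

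Fix $X$ and let $d\to\infty$. The acceptance probability at time $i+1$ tends to $0$ if $i<\kappa$, and to $1$ if $i>\kappa$. If $\kappa$ is not an integer, this gives $1/p\to\lceil\kappa\rceil+1$.

If $\kappa$ is an integer, the step $i=\kappa$ is a rejection with probability $e^{-X}$. Therefore $1/p=\kappa+1+Ee^{-X}+o(1)$, and the conditional law of $X'$ tends to the law with density $e^{-s}(\mathbf 1_{s<X}+e^{-X})$. Any limit point of the laws of $X$ is invariant for this transition. Under such a law, the density $\chi$ of $U=1-e^{-X}$ satisfies

$$\chi(u)=P(U>u)+E(1-U)\qquad(0\le u\le1).$$

So $\chi'=-\chi$ and $\chi(u)=e^{1-u}/(e-1)$. Hence $Ee^{-X}=\chi(1)=1/(e-1)$, and $1/p\to\kappa+1+1/(e-1)$. □

## 6 Discussion: Speed-Up, Saturation, Conditioning

The population size $C^{d-1}$ separates two regimes.

- **Below it**, the worst-case number of generations per unit of log-precision is of order $C^d/\lambda^{d/(d-1)}$. In the plane, the speed-up is quadratic in $\lambda$. The reason is that the step-size rule controls acceptances per generation rather than per offspring. In a thin corridor, $\lambda$ offspring sustain steps that are $\lambda^{1/(d-1)}$ times longer, and the running time is governed by the number of cubes of that size.
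- **Far above it**, neither the fitness nor $\lambda$ affects the rate, which is set by $d,\alpha,\beta$. In the limit of large dimension, this rate is a discontinuous function of the target acceptance rate $1/(\kappa+1)$, and the one-fifth rule sits at a discontinuity.

These results support the view of [12] that $C$ is the right measure of difficulty for this algorithm. It determines both the worst-case rate and the best population size, without convexity or smoothness.

The results have the following limits.

- They are asymptotic in $t$, with constants that depend on $d$. A logarithmic schedule may take very long to exceed $C^{d-1}$.
- Corollary 6 compares population sizes for Algorithm 1 with fixed $\alpha,\beta$. It does not compare different algorithms.
- Proposition 9 takes the limit in $\lambda$ before the limit in $d$.
- The function of Theorem 5 is discontinuous, as the definition in [12] allows. We have not proved that a continuous function attains the same bound.
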